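\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,url}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\oh}{{\otimes h}}
\newcommand{\ii}{\sqrt{-1}}
\newcommand{\ov}{\overline}
\newcommand{\lmd}{\lambda}
\DeclareMathOperator{\hrank}{hrank}
\DeclareMathOperator{\hbrank}{hbrank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Kronecker Flattening Bound for Pure States}
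\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pure state is a Hermitian tensor of the form $\cU\otimes\ov{\cU}$.
If $\cU$ has a matrix flattening of rank $r$, the Kronecker flattening
of Nie and Yang shows that the Hermitian border rank of the state is at
least $r^2$. We ask when this bound is attained. It is always attained
when $\cU$ is a matrix of rank $r$. For tensors $\cU$ of order three, we
give a necessary and sufficient condition when one dimension is $2$, and
when $\cU$ is $3\times r\times r$ with an invertible slice. We also study
the Hermitian rank $h(r)$ of the pure state of a rank-$r$ matrix.
We prove that $h(3)=10$, $h(4)=18$, and $h(r)\le r^2+2r-6$ for $r\ge4$,
so that $h(r)=r^2+O(r)$. The proofs use harmonic polynomials with many
zeros and the gravitational lens equation.
\end{abstract}

\maketitle

\section{Introduction}

Let $\C^{[n_1,\ldots,n_m]}$ be the real vector space of Hermitian
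tensors \cite{Ni19,NY20}, i.e., of complex arrays with
$\cH_{i_1\ldots i_mj_1\ldots j_m}=\ov{\cH_{j_1\ldots j_mi_1\ldots i_m}}$,
where $1\le i_k,j_k\le n_k$. For $u^k\in\C^{n_k}$, write
\[
[u^1,\ldots,u^m]_\oh:=u^1\otimes\cdots\otimes u^m\otimes
\ov{u^1}\otimes\cdots\otimes\ov{u^m}.
\]
The {\it Hermitian rank} $\hrank(\cH)$ is the least length $N$ of a
decomposition
\[
\cH={\sum}_{i=1}^N\lmd_i[u_i^1,\ldots,u_i^m]_\oh,
\qquad \lmd_i\in\mathbb{R}.
\]
The {\it Hermitian border rank} $\hbrank(\cH)$ is the least $N$ for which
$\cH$ is a limit of such sums.

Each tensor $\cU\in\C^{n_1\times\cdots\times n_m}$ gives the
{\it pure state} $\cP(\cU):=\cU\otimes\ov{\cU}$. Suppose a matrix
flattening $\phi(\cU)$ has rank $r$. The associated Kronecker flattening
of $\cP(\cU)$, introduced by Nie and Yang \cite[\S4.2]{NY20}, is the
Kronecker product $\phi(\cU)\boxtimes\ov{\phi(\cU)}$. It gives
\begin{equation}\label{eq:kron}
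\hrank\cP(\cU)\ \ge\ \hbrank\cP(\cU)\ \ge\ r^2.
\end{equation}
If $\cU$ is a sum of $r$ rank-$1$ tensors, then $\cP(\cU)$ is a sum of
$r^2$ rank-$1$ tensors. However, the $r^2-r$ cross terms are not
Hermitian, so this does not show that \eqref{eq:kron} is sharp.

When $\cU$ is a matrix, $\hrank\cP(\cU)$ depends only on its rank $r$.
We denote it by $h(r)$. In quantum physics, $h(r)$ is the least number of
product projectors needed to express a state of Schmidt rank $r$, or the
entanglement witness obtained from it by partial transposition.
The value $h(2)=5$ goes back to Sanpera, Tarrach and Vidal \cite{STV98}.
G\"uhne et al.\ \cite{Guh03} gave decompositions for all $r$, using about
$2r$ product bases. Nie and Yang \cite[\S4.2]{NY20} proved
\begin{equation}\label{eq:NY}
h(r)\ge r^2+1\qquad(r\ge2),
\end{equation}
and left $h(r)$ undetermined for $r>2$. Their decompositions of basis
tensors \cite[\S2.1]{NY20} give $h(r)\le 2r^2-r$. We know of no earlier
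general upper bound with a smaller leading term. A related problem without
complex conjugates is the Waring rank of the square of a quadratic form.
Flavi \cite{Fla24} showed that, in most dimensions, it exceeds the
flattening bound by exactly one.

For matrices, \eqref{eq:NY} says that at least one inequality in
\eqref{eq:kron} is strict, but it does not say which. This suggests a
question that does not seem to have been raised:
{\it for which pure states is the Kronecker flattening bound equal to the
Hermitian border rank?}

\medskip\noindent{\bf Contributions}\,
We show that $\hbrank\cP(\cU)=r^2$ for every matrix $\cU$ of rank $r$.
The approximations come from Wilmshurst's harmonic polynomials of degree
$r$ with $r^2$ zeros \cite{Wil98}. In order three there is an obstruction.
If $\cU$ has one dimension equal to $2$, i.e., it is a matrix pencil, the
best Kronecker bound is attained unless the pencil, with redundant rows and
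columns removed, is regular and has at least two distinct eigenvalues.
If $\cU$ has three $r\times r$ slices $I,A,B$, the value $r^2$ is attained
exactly when $A,B$ commute and each has only one eigenvalue.
These results are in Section~\ref{sc:border}.

For matrices, the bound is also asymptotically sharp for the Hermitian rank.
We prove $h(3)=10$, using the ten images of a triple gravitational lens,
and $h(r)\le r^2+2r-6$ for all $r\ge4$.
The constructions are in Section~\ref{sc:upper}.

Thus \eqref{eq:NY} is an equality for $r=2,3$. We prove that it is strict
for $r=4$, where $h(4)=18$. A decomposition with $17$ terms would give a
lens equation with more solutions than a theorem of Khavinson and Neumann
\cite{KN06} allows. The proof is in Section~\ref{sc:lower}.

We do not determine $h(r)$ for $r\ge5$, and we do not settle the border
rank question in all formats. Section~\ref{sc:con} records these problems.

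\medskip\noindent{\bf Notation}\,
The superscripts $^T$ and $^*$ stand for the transpose and the conjugate
transpose, and $e_1,e_2,\ldots$ are the standard unit vectors.
The tensor $(M_1,\ldots,M_m)\times\cU$ is obtained by applying the matrix
$M_k$, which may be rectangular, to the $k$th mode of $\cU$.
The {\it slices} of $\cU\in\C^{k\times p\times r}$ are the $p\times r$
matrices $A_a=(\cU_{abc})_{b,c}$. For spaces $V,W$ of functions on a set,
$VW$ is the span of all products $fg$ with $f\in V$, $g\in W$, and
$\ov V$ consists of the conjugates of functions in $V$.

\section{Hermitian border ranks}\label{sc:border}

Call $\cU'$ a {\it degeneration} of $\cU$ if it is a limit of tensors
$(M_1,\ldots,M_m)\times\cU$. Applying the $M_k$ to a Hermitian
decomposition does not increase its length, and the set
$\{\hbrank\le N\}$ is closed. So every degeneration satisfies
$\hbrank\cP(\cU')\le\hbrank\cP(\cU)$.

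\subsection{Approximations from harmonic polynomials}

The point set in the next lemma is essentially the one found by
Wilmshurst \cite{Wil98}.

\begin{lemma}\label{lm:wil}
For each $r\ge1$, there are points $z_1,\ldots,z_{r^2}\in\C$ and real
numbers $\lmd_i$ such that, for all integers $a,b\ge0$ with $a+b\le2r-2$,
\[
{\sum}_{i=1}^{r^2}\lmd_iz_i^a\,\ov{z_i}^{\,b}=
\begin{cases}1&\text{if } a=b=r-1,\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
Choose $c\in\C$ with $\re(c^r)\ne0$ and $\im(c^r)\neq0$, and let
\[
F(z):=\re(z^r)+\ii\,\im\big((z-c)^r\big).
\]
The real part of $F$ vanishes on $r$ lines through $0$, none containing
$c$. The imaginary part vanishes on $r$ lines through $c$, none containing
$0$. No line of the first family is parallel to a line of the second.
So the zero set $Z$ of $F$ has exactly $r^2$ points.

As a polynomial in $z,\bar z$, the function $F-z^r$ has degree less than
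$r$. Since $F=\ov F=0$ on $Z$, each monomial $z^a\bar z^b$ with $a\ge r$
or $b\ge r$ agrees on $Z$ with a polynomial of smaller total degree.
Every function on $Z$ is a polynomial. Hence the $r^2$ monomials with
$a,b<r$ span $\C^Z$, and so form a basis.

Write the coefficient of $z^{r-1}\bar z^{r-1}$ in this basis as a
functional $f\mapsto\sum_i\lmd_if(z_i)$. It commutes with conjugation, so
the $\lmd_i$ are real. Any other monomial of degree at most $2r-2$ is a
different basis element, or a combination of basis elements of degree less
than $2r-2$. The functional vanishes on it.
\end{proof}

Let $\cJ_{m,r}\in\C^{r\times\cdots\times r}$ be the tensor of order $m$,
labelled by $a_1,\ldots,a_m\in\{0,\ldots,r-1\}$, whose entry is $1$ if
$a_1+\cdots+a_m=r-1$ and is $0$ otherwise. It represents multiplication
in $\C[z]/(z^r)$.

\begin{prop}\label{pr:J}
If $\cU$ is a degeneration of $\cJ_{m,r}$, then $\hbrank\cP(\cU)\le r^2$.
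\end{prop}
\begin{proof}
It is enough to treat $\cU=\cJ_{m,r}$. Let $v(z):=(1,z,\ldots,z^{r-1})$
and, with the data of Lemma~\ref{lm:wil}, put
\[
\cH_\epsilon:=\epsilon^{2-2r}{\sum}_{i=1}^{r^2}\lmd_i
[v(\epsilon z_i),\ldots,v(\epsilon z_i)]_\oh\qquad(\epsilon>0).
\]
Its entry at $(a_1,\ldots,a_m,b_1,\ldots,b_m)$ is
$\epsilon^{a+b-2r+2}\sum_i\lmd_iz_i^a\ov{z_i}^{\,b}$, where
$a=\sum_k a_k$ and $b=\sum_k b_k$. This tends to $0$ as $\epsilon\to0$ if
$a+b>2r-2$. The remaining entries are given by the lemma.
So $\cH_\epsilon\to\cP(\cJ_{m,r})$.
\end{proof}

\begin{theorem}\label{th:matrix}
If $\cU$ is a matrix of rank $r$, then $\hbrank\cP(\cU)=r^2$.
\end{theorem}
\begin{proof}
The matrix $\cJ_{2,r}$ is nonsingular, so $\cU=(M_1,M_2)\times\cJ_{2,r}$
for some $M_1,M_2$. Apply Proposition~\ref{pr:J} and \eqref{eq:kron}.
\end{proof}

For higher orders, the bound may be exact or far from exact.

\begin{example}
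(i) Let $2k\le m$. Restricting the labels of $\cJ_{m,k+1}$ to $\{0,1\}$
gives the Dicke tensor with $k$ excitations. Its flattening between $k$
modes and the other $m-k$ modes has rank $k+1$. So its pure state has
Hermitian border rank $(k+1)^2$. For the W state ($k=1$), this is $4$ for
every $m\ge2$.

(ii) The GHZ tensor $\mathcal G=e_1^{\otimes m}+e_2^{\otimes m}$ also has
Kronecker bound $4$, but $\hbrank\cP(\mathcal G)\ge2m-1$. We use the
classical substitution method (see \cite{BCS97}). Suppose
$\cH\in\C^{[2,\ldots,2]}$ is a sum of $2m-2$ Hermitian rank-$1$ terms.
Assign two terms to each of the first $m-1$ modes. The $2\times2$ Hermitian
matrices with equal diagonal entries form a space of real dimension $3$.
So for each of these modes, there is such a matrix $X\ne0$ with
$u^TX\bar u=0$ for both assigned vectors $u$. As $X$ is not definite, we can
scale it so that $|X_{11}|=|X_{22}|\le|X_{12}|=1$. Contraction with these
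$m-1$ matrices sends $\cH$ to $0$. It sends $\cP(\mathcal G)$ to a matrix
with an entry of modulus $1$. Since the matrices $X$ are bounded, $\cH$
cannot be arbitrarily close to $\cP(\mathcal G)$.
\end{example}

\subsection{Tensors of order three}

In the next lemma, commutativity is Strassen's condition \cite{Str83}.
The condition on eigenvalues comes from the Hermitian structure.

\begin{lemma}\label{lm:nec}
Let $\cU\in\C^{k\times r\times r}$ have slices $A_1=I,A_2,\ldots,A_k$.
If $\hbrank\cP(\cU)=r^2$, then the slices commute and each has only one
eigenvalue.
\end{lemma}
\begin{proof}
For $\cH\in\C^{[k,r,r]}$ and $X\in\C^{k\times k}$, define the
$r^2\times r^2$ matrix $\cH(X)$ by
\[
\cH(X)_{(b,b'),(c,c')}:={\sum}_{a,a'}X_{aa'}\cH_{abca'b'c'}.
\]
Then $\cP(\cU)(X)=\sum_{a,a'}X_{aa'}A_a\boxtimes\ov{A_{a'}}$, which is the
identity for $X_0:=e_1e_1^T$.
If $\cH=\sum_{i=1}^{r^2}\lmd_i[w_i,u_i,v_i]_\oh$, then
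$\cH(X)=S\diag(\lmd_iw_i^TX\ov{w_i})\,T$, with square matrices $S,T$
independent of $X$. If moreover $\cH$ is near $\cP(\cU)$, then $\cH(X_0)$
is invertible and
\[
\cH(X)\cH(X_0)^{-1}=S\diag\big(w_i^TX\ov{w_i}/|(w_i)_1|^2\big)S^{-1}.
\]
These matrices commute, and they have real eigenvalues when $X$ is
Hermitian. Both properties pass to the limits $\cP(\cU)(X)$.

In particular, the matrices $A_a\boxtimes I$ commute. Also,
$cA_a\boxtimes I+\bar c\,I\boxtimes\ov{A_a}$ has real eigenvalues for every
$c\in\C$. If $\mu,\mu'$ are eigenvalues of $A_a$, then $c\mu+\ov{c\mu'}$ is
real for all $c$. This forces $\mu=\mu'$.
\end{proof}

If some linear combination of the slices is invertible, a change of bases
makes the first slice equal to $I$.

\begin{theorem}\label{th:three}
Let $\cU\in\C^{3\times r\times r}$ have slices $I,A,B$. Then
$\hbrank\cP(\cU)=r^2$ if and only if $AB=BA$ and each of $A,B$ has only one
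eigenvalue.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lm:nec}. For sufficiency, we show that $\cU$ is a
degeneration of $\cJ_{3,r}$. Subtracting multiples of the first slice, we
can assume that $A,B$ are nilpotent. The variety of commuting pairs of
nilpotent $r\times r$ complex matrices is irreducible \cite{Bar01}.
So its nonempty Zariski open subset $A^{r-1}\ne0$ is dense in the Euclidean
topology, and we can assume $A^{r-1}\ne0$. Then $A$ is similar to the
nilpotent Jordan block $J$ of size $r$, and $B$ is a polynomial in $A$.
After reversing the labels in one mode, the slices of $\cJ_{3,r}$ are
$I,J,\ldots,J^{r-1}$. Hence $\cU=(M_1,M_2,M_3)\times\cJ_{3,r}$ for suitable
matrices. Proposition~\ref{pr:J} and \eqref{eq:kron} finish the proof.
\end{proof}

With two slices, no invertibility assumption is needed. Every nonzero
tensor in $\C^{2\times n_2\times n_3}$ can be brought to the form below, by
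changing bases, deleting zero rows and columns, and possibly exchanging the
last two modes. Then $r$ is its largest flattening rank.

\begin{theorem}\label{th:pencil}
Let $\cU\in\C^{2\times p\times r}$ with $p\le r$, and assume its slices
satisfy $\ker A_1\cap\ker A_2=\{0\}$. If $p=r$ and $\det(xA_1+yA_2)$ is a
nonzero form with at least two distinct roots in $\PP^1$, then
$\hbrank\cP(\cU)>r^2$. In all other cases, $\hbrank\cP(\cU)=r^2$.
\end{theorem}
\begin{proof}
The lower bound $r^2$ is \eqref{eq:kron}. If $p<r$, add zero rows to make
the slices square; the determinant is then zero. If the determinant is a
nonzero form, change bases so that $A_1=I$, and apply
Theorem~\ref{th:three} with $B=0$.

Now suppose the determinant is zero. Let $\delta:\C^{2r^2}\to\C^{r+1}$ send
a pair of matrices to the coefficients of its determinant. By Waterhouse
\cite{Wat84}, the variety $\delta^{-1}(0)$ has codimension $r+1$.
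So $(A_1,A_2)$ is an isolated zero of $\delta$ on a general affine subspace
of dimension $r+1$ through it. A holomorphic map between spaces of equal
dimension is open at an isolated zero. Therefore $(A_1,A_2)$ is a limit of
pairs with determinant $\epsilon x^r$, $\epsilon\ne0$. Their pure states
have Hermitian border rank $r^2$, by the previous case.
Hence $\hbrank\cP(\cU)\le r^2$.
\end{proof}

\section{Short Hermitian decompositions}\label{sc:upper}

We now turn to exact decompositions. Let $Q$ be a nonsingular complex
symmetric $r\times r$ matrix. Put $q(x):=x^TQx$ and $\ell_i(x):=u_i^Tx$.
The identities
\begin{equation}\label{eq:sym}
\cP(Q)={\sum}_{i=1}^N\lmd_i[u_i,u_i]_\oh,\qquad
|q|^2={\sum}_{i=1}^N\lmd_i|\ell_i|^4
\end{equation}
are equivalent, because both tensors are symmetric in the first two labels
and in the last two. We call \eqref{eq:sym}, with all $\lmd_i$ real and
nonzero, a {\it symmetric decomposition}. It shows that $h(r)\le N$.

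\begin{definition}
A symmetric decomposition in $r$ variables is {\it framed} if $r+1$ of its
linear forms, after rescaling and relabelling as $\ell_0,\ldots,\ell_r$,
satisfy
\begin{equation}\label{eq:frame}
{\sum}_{j=0}^r\ell_j=0,\qquad q={\sum}_{j=0}^ra_j\ell_j^2,
\qquad\text{with all } a_j\in\C\setminus\{0\}.
\end{equation}
\end{definition}

\subsection{Ten terms in three variables}

The equation $7z^2/(z^3+6)=\bar z$ describes a gravitational lens with three
equal masses at the vertices of an equilateral triangle. Mao, Petters and
Witt \cite{MPW97} found that such lenses can have ten images. Here the
images are $0,\omega,2\omega,-3\omega$, where $\omega^3=1$.

\begin{prop}\label{pr:ten}
Let $p(z):=x_0+x_1z+x_2z^2$ and $q:=\frac13x_0x_1-x_2^2$. Then
\begin{equation}\label{eq:ten}
|q|^2=-\frac{49}{1296}|p(0)|^4+\sum_{\omega^3=1}\left(
\frac{|p(\omega)|^4}{72}-\frac{|p(2\omega)|^4}{720}
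+\frac{|p(-3\omega)|^4}{9720}\right),
\end{equation}
and this decomposition is framed.
\end{prop}
\begin{proof}
Write $p(z)^2=\sum_{a=0}^4g_az^a$, so that $q=g_1/6-g_4$. The sum over
$\omega$ equals $\sum\mu_{a+b}\,g_a\ov{g_b}$, taken over
$a\equiv b\pmod 3$, where
\[
\mu_n:=\frac1{24}-\frac{2^n}{240}+\frac{(-3)^n}{3240}.
\]
We have $\mu_0=\frac{49}{1296}$, $\mu_2=\frac1{36}$,
$\mu_3=\mu_4=\mu_6=0$, $\mu_5=-\frac16$ and $\mu_8=1$.
This proves \eqref{eq:ten}. Comparing coefficients of $g_0,\ldots,g_4$
also gives
\[
q=-\tfrac7{36}p(0)^2+\tfrac14p(1)^2-\tfrac1{20}p(2)^2-\tfrac1{180}p(-3)^2.
\]
The third divided difference of $p$ at $0,1,2,-3$ vanishes. This is a linear
relation among these four forms, with all coefficients nonzero.
\end{proof}

\subsection{Adding one variable}

Let $\Gamma$ be the circle $|\tau-1|=1$ with the point $0$ removed.
On $\Gamma$ we have $|\tau|^2=\tau+\bar\tau$. Equivalently, $\Gamma$
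consists of the numbers $(\frac12+\ii\,y)^{-1}$ with $y$ real.

\begin{lemma}\label{lm:split}
Let $\tau_1,\tau_2,\tau_3\in\Gamma$ be distinct, let $\lmd\ne0$ be real, and
put $\eta:=-\lmd\tau_1\tau_2\tau_3$. There are nonzero reals $w_1,w_2,w_3$
such that, for all $\ell,s\in\C$,
\[
{\sum}_{k=1}^3w_k|\ell+\tau_ks|^4
=\lmd|\ell|^4+2\re\Big(\eta\,s^2\,\ov{(\ell+s)^2}\Big).
\]
\end{lemma}
\begin{proof}
No three of $0,\tau_1,\tau_2,\tau_3$ are collinear. So there are nonzero
reals $w_k$ such that $L(f):=\sum_kw_kf(\tau_k)$ satisfies $L(1)=\lmd$ and
$L(\tau)=0$. Let $\eta':=L(\tau^2)$. The equation of $\Gamma$ gives
\[
L(|\tau|^2)=0,\qquad L(\tau^2\bar\tau)=\eta',\qquad L(|\tau|^4)=2\re\eta'.
\]
Expanding $|\ell^2+2\tau\ell s+\tau^2s^2|^2$ yields the identity with
$\eta'$ in place of $\eta$. Write
$\prod_k(\tau-\tau_k)=\tau^3-c_1\tau^2+c_2\tau-c_3$. Since
$\tau(\bar\tau-1)=\bar\tau$ on $\Gamma$, the product of this cubic with
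$\bar\tau-1$ is $(\tau^2-c_1\tau+c_2)\bar\tau-c_3(\bar\tau-1)$.
Applying $L$, we get $0=\eta'+c_3\lmd$. So $\eta'=\eta$.
\end{proof}

\begin{prop}\label{pr:lift}
Suppose $|q|^2$ has a framed decomposition of length $N$ in $r$ variables,
and let $t$ be a new variable. Then $|q+t^2|^2$ has a symmetric
decomposition of length $N+2r+2$, and a framed one of length $N+2r+3$.
\end{prop}
\begin{proof}
Let $\lmd_j|\ell_j|^4$, $0\le j\le r$, be the terms in \eqref{eq:frame}, and
put $\sigma:=\sum_j1/a_j$. Since $q$ is nondegenerate,
$x\mapsto(\ell_j(x))_j$ maps $\C^r$ onto the space of vectors with zero sum.
If $\sigma=0$, the vector $x$ with $\ell_j(x)=1/a_j$ would satisfy $Qx=0$.
Thus $\sigma\ne0$.

Fix $\epsilon\in\{0,\frac12\}$. For a large real number $k$, let
$K:=\epsilon+\ii\,k$. Choose $\kappa$ with $\kappa^2\sigma=K$, and set
\[
s_j:=\kappa t/a_j,\qquad \eta_j:=\ov{a_j}\,a_j^2/\kappa^2 .
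\]
Then $\eta_js_j^2=\ov{a_j}\,t^2$. By \eqref{eq:frame}, for every
$\theta\in\C$,
\begin{equation}\label{eq:theta}
{\sum}_ja_j(\ell_j+\theta s_j)^2=q+\theta^2Kt^2.
\end{equation}

We claim that, for large $k$, there is one $\tau\in\Gamma$ such that each
equation $\eta_j=-\lmd_j\tau\tau_j'\tau_j''$ has a solution with
$\tau,\tau_j',\tau_j''\in\Gamma$ distinct. The equation reads
\[
(\tau_j'\tau_j'')^{-1}=\Pi_j:=b_j\tau K,\qquad
b_j:=-\lmd_j/(\sigma\ov{a_j}a_j^2).
\]
Choose $\tau\in\Gamma$ with $\re(b_j\tau)\ne0$ and $\im(b_j\tau^2)\ne0$ for
all $j$. This excludes only finitely many points. Write
$1/\tau_j'=\frac12+\ii\,y'$ and $1/\tau_j''=\frac12+\ii\,y''$. We need
$y',y''$ to be the roots of
\[
y^2-2(\im\Pi_j)\,y+\tfrac14-\re\Pi_j=0.
\]
The discriminant is $4\re(b_j\tau)^2k^2+O(k)$, so for large $k$ the roots are
real and distinct. If $\tau_j'$ or $\tau_j''$ were equal to $\tau$, then
$\re(b_j\tau^2K)=\frac12$, which fails for large $k$. The claim follows.

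Now replace each term $\lmd_j|\ell_j|^4$, $0\le j\le r$, by the three terms
of Lemma~\ref{lm:split}, with $\ell=\ell_j$, $s=s_j$ and the points
$\tau,\tau_j',\tau_j''$. The new sum has $N+2r+2$ terms.
By \eqref{eq:theta} with $\theta=1$, it equals
\[
|q|^2+2\re\Big(t^2\,\ov{(q+Kt^2)}\Big)=|q+t^2|^2+(2\epsilon-1)|t|^4.
\]
The choice $\epsilon=\frac12$ gives the first assertion. For $\epsilon=0$,
add the term $|t|^4$. The $r+2$ forms $\ell_j+\tau s_j$ and
$-\tau\kappa\sigma t$ have zero sum, and
\[
q+t^2={\sum}_ja_j(\ell_j+\tau s_j)^2+(1-\tau^2K)t^2.
\]
Since $\tau^2K\ne1$ for large $k$, this decomposition is framed.
\end{proof}

\begin{theorem}\label{th:upper}
We have $h(3)=10$, and $r^2+1\le h(r)\le r^2+2r-6$ for all $r\ge4$.
\end{theorem}
\begin{proof}
The lower bounds are \eqref{eq:NY}, and $h(3)\le10$ by
Proposition~\ref{pr:ten}. Repeated use of the second assertion of
Proposition~\ref{pr:lift} gives a framed decomposition of length $n^2+2n-5$
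in $n$ variables, for every $n\ge3$. Take $n=r-1$ and use the first
assertion once. The length becomes $(r^2-6)+2r$.
\end{proof}

\section{Decompositions of length $r^2+1$}\label{sc:lower}

Equality in \eqref{eq:NY} forces strong conditions on a decomposition.
We derive them for all $r$, and then show that they cannot hold for $r=4$.

\subsection{Symmetry and general position}

\begin{lemma}\label{lm:rigid}
Let $r\ge2$ and $N=r^2+1$. If $h(r)=N$, then there is a symmetric
decomposition \eqref{eq:sym} of length $N$, with $Q=I$, in which any $N-1$
of the matrices $u_iu_i^*$ are linearly independent.
\end{lemma}
\begin{proof}
Let $\cP(I)=\sum_{i=1}^N\lmd_i[u_i,v_i]_\oh$. All terms are nonzero.
The entries of $\cP(I)$ are $\delta_{ab}\delta_{cd}$, so this equation has
the two matrix forms
\[
{\sum}_i\lmd_i(u_i\boxtimes\ov{u_i})(v_i\boxtimes\ov{v_i})^T=I_{r^2},\qquad
{\sum}_i\lmd_i(u_i\boxtimes\ov{v_i})(v_i\boxtimes\ov{u_i})^T=I_{r^2}.
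\]
Each reads $ST=I_{r^2}$, where $S$ has $N$ columns and contains the factors
$\lmd_i$. Then $I_N-TS$ has rank one, and its range is $\ker S$.
With $M_{ij}:=v_i^Tu_j$, we get vectors $a,b,a',b'$ such that
\begin{equation}\label{eq:gram}
\delta_{ij}-\lmd_jM_{ij}\ov{M_{ij}}=a_ib_j,\qquad
\delta_{ij}-\lmd_jM_{ij}\ov{M_{ji}}=a_i'b_j'.
\end{equation}

If $a_i=0$, then $v_i^Tu_j=0$ for all $j\ne i$. The vectors
$u_j\boxtimes\ov{u_j}$ would then span at most $(r-1)^2+1<r^2$ dimensions,
which is impossible. So all $a_i\ne0$, and likewise all $b_j\ne0$.
Up to a scalar, the only relation among the $u_iu_i^*$ has coefficients
$\lmd_ia_i$. Hence any $N-1$ of them are independent.

The diagonal entries of \eqref{eq:gram} give $a_i'b_i'=a_ib_i\ne0$. Put
$c_i:=\ov{a_i/a_i'}$. Dividing the off-diagonal entries gives
$M_{ij}/M_{ji}=c_i/c_j$. Replace $v_i$ by $v_i/c_i$ and $\lmd_i$ by
$|c_i|^2\lmd_i$. Then $M$ is symmetric, i.e., $V^TU=U^TV$ for the rank-$r$
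matrices $U,V$ with columns $u_i,v_i$. So $U,V$ have the same row space, and
$V=GU$ with $G$ nonsingular and symmetric. Applying $G^{-1}$ in the second
mode gives \eqref{eq:sym} with $Q=G^{-1}$. A linear change of variables
makes $Q=I$.
\end{proof}

\subsection{The case $r=4$}

We need the following theorem of Khavinson and Neumann
\cite[Theorem~1]{KN06}: {\it if $R$ is a rational function of degree
$d\ge2$, then $R(z)=\bar z$ has at most $5d-5$ solutions in $\C$.}

\begin{theorem}\label{th:18}
We have $h(4)=18$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:upper}, it remains to exclude $h(4)=17$. Suppose this
holds, and take a decomposition as in Lemma~\ref{lm:rigid}. Let
$Y\subset\PP^3$ consist of the points $[u_i]$. Any $16$ of the $u_iu_i^*$
are independent. This has three consequences.
\begin{itemize}
\item[(a)] The $17$ points are distinct, and at most $4$ lie on a line.
\item[(b)] The forms $\sum c_{ab}x_a\ov{x_b}$ vanishing at $17-k$ given
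points of $Y$ form a space of dimension $\max(k-1,0)$.
\item[(c)] The set $Y$ is not contained in two planes $\{\ell=0\}$ and
$\{\ell'=0\}$. Otherwise $\ell\,\ov{\ell'}$ would contradict (b).
\end{itemize}
For a quadratic form $F(x)=x^TAx$, put $\varphi(F):=\tr(AQ)$.
By \eqref{eq:sym}, all quadratic forms $F,G$ satisfy
\begin{equation}\label{eq:pair}
\sum_i\lmd_i\ov{F(u_i)}\,u_iu_i^T=\ov{\varphi(F)}\,Q,\qquad
\sum_i\lmd_iF(u_i)\ov{G(u_i)}=\varphi(F)\ov{\varphi(G)}.
\end{equation}
In particular, $\varphi(F)$ depends only on the values $F(u_i)$. These facts
remain valid when we change coordinates or rescale the $u_i$, with $Q$ and
the $\lmd_i$ changed accordingly.

The bilinear form $\langle f,g\rangle:=\sum_i\lmd_if_ig_i$ on $\C^Y$ is
nondegenerate. If it has rank at most $\rho$ on a product $V\times W$ of
subspaces, Sylvester's rank inequality gives
\begin{equation}\label{eq:syl}
\dim V+\dim W\le17+\rho.
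\end{equation}

\smallskip\noindent{\it Step 1: $Y$ lies on a smooth quadric.}
Since $Q=I$, every real symmetric matrix $X$ satisfies
$\sum_i\lmd_i(u_i^TX\ov{u_i})^2=\tr(X^2)$. The numbers $u_i^TX\ov{u_i}$ are
real, and such $X$ form a space of dimension $10$. So at least $10$ of the
$\lmd_i$ are positive, and at most $7$ are negative. Hence there is a
$2$-dimensional space of quadratic forms $F$ that satisfy $\varphi(F)=0$ and
vanish at all $u_i$ with $\lmd_i<0$. By \eqref{eq:pair} with $G=F$, they
vanish on all of $Y$.

By (c), each nonzero member of this pencil has rank at least $3$. Suppose
they all have rank $3$. The adjugate of the pencil is then a symmetric
matrix of binary cubic forms that has rank one at every point of $\PP^1$.
It equals $c\,ww^T$, where $w$ is a vector of binary forms of equal degree
without a common factor, and $c$ is a form with no zero on $\PP^1$. So $c$
is constant and the entries have even degree, a contradiction.

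\smallskip\noindent{\it Step 2: $Y$ lies on a twisted cubic.}
By Step 1, we can assume $u_i=(1,\alpha_i,\beta_i,\alpha_i\beta_i)$.
Let $V_{ab}\subseteq\C^Y$ be the span of the functions $\alpha^j\beta^k$ with
$0\le j\le a$ and $0\le k\le b$. Linear forms restrict to $V_{11}$, and
quadratic forms restrict to $V_{22}$. If $\dim V_{21}<6$ or $\dim V_{12}<6$,
then $Y$ lies on a curve of type $(2,1)$ or $(1,2)$ on the quadric.
A reducible curve of this type lies in two planes. So by (c) the curve is
irreducible, and it is a twisted cubic. We now assume
$\dim V_{21}=\dim V_{12}=6$ and derive a contradiction.

Consider the three products
\[
V_{21}\ov{V_{01}}\times V_{01}\ov{V_{21}},\qquad
V_{12}\ov{V_{10}}\times V_{10}\ov{V_{12}},\qquad
V_{21}\ov{V_{10}}\times V_{01}\ov{V_{12}}.
\]
On each of them, \eqref{eq:pair} expresses $\langle\cdot,\cdot\rangle$ by the
Kronecker product of a $6\times2$ and a $2\times6$ matrix.
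So \eqref{eq:syl} holds with $\rho=4$. Conjugation preserves dimension,
and therefore
\[
\dim V_{21}\ov{V_{01}}\le10,\quad \dim V_{12}\ov{V_{10}}\le10,\quad
\dim V_{21}\ov{V_{10}}+\dim V_{12}\ov{V_{01}}\le21.
\]
After exchanging $\alpha$ and $\beta$ if necessary, $V:=V_{21}$ satisfies
\begin{equation}\label{eq:10}
\dim(V+\bar\alpha V)\le10,\qquad\dim(V+\bar\beta V)\le10.
\end{equation}

The space $H:=V_{11}\ov{V_{11}}$ is a hyperplane in $\C^Y$ whose equation has
no zero coefficient. Since $\alpha$ is not constant by (a), we get
$\alpha H\not\subseteq H$. So $V\ov{V_{11}}=H+\alpha H=\C^Y$. Thus the map
\[
V^{\oplus 4}\to\C^Y,\qquad (f_{00},f_{10},f_{01},f_{11})\mapsto
f_{00}+\bar\alpha f_{10}+\bar\beta f_{01}+\bar\alpha\bar\beta f_{11}
\]
has a kernel of dimension $24-17=7$. The kernel contains the subspaces
\[
\{f_{0k}+\bar\alpha f_{1k}=0,\ k=0,1\}\quad\text{and}\quad
\{f_{j0}+\bar\beta f_{j1}=0,\ j=0,1\}.
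\]
By \eqref{eq:10}, each has dimension at least $4$. So they share a nonzero
element, which has the form
$(\bar\alpha\bar\beta f,-\bar\beta f,-\bar\alpha f,f)$. We have found
$f\ne0$ with
\[
f\,\ov{V_{11}}\subseteq V.
\]

Let $Y_1:=\{f\ne0\}$ and $Y_0:=Y\setminus Y_1$. Let $d_1,d_0$ be the
dimensions of their linear spans in $\C^4$. The space $f\ov{V_{11}}$ has
dimension $d_1$ and vanishes on $Y_0$. Since $V_{11}\subseteq V$, we get
$d_0\le6-d_1$. There are three cases.
\begin{itemize}
\item If $d_1=4$, then $d_0\le2$, so $|Y_1|\ge13$ by (a). Then
$\dim fH=\min(|Y_1|,16)\ge13$. But $fH\subseteq VV_{11}=V_{32}$, which has
dimension at most $12$.
\item If $d_1=3$, then $d_0\le3$, contrary to (c).
\item If $d_1\le2$, apply the first identity of \eqref{eq:pair} to
$F\in f\ov{V_{11}}\subseteq V_{22}$. The left side has rank at most $2$, so
$\varphi(F)=0$. This gives $d_1$ independent relations among the matrices
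$u_iu_i^T$ of the points of $Y_1$. For $d_1=1$ there is one point and no
relation. For $d_1=2$ there are at most four points by (a), and any three of
them give independent matrices, so there is at most one relation.
\end{itemize}
Every case is impossible, which completes Step 2.

\smallskip\noindent{\it Step 3: the points solve a lens equation.}
By Step 2, we can assume $u_i=(1,z_i,z_i^2,z_i^3)$ with distinct $z_i\in\C$.
Let $W_{ab}\subseteq\C^Y$ be the span of the functions $z^j\bar z^k$ with
$0\le j\le a$ and $0\le k\le b$. Since $\dim W_{33}=16$, we have
$\dim W_{23}=12$. If $W_{2,b+1}=W_{2,b}$, this space is stable under
multiplication by $\bar z$ and contains $1$, so it is $\C^Y$.
Hence $\dim W_{25}\ge14$.

On $W_{41}\times W_{25}$, \eqref{eq:pair} expresses
$\langle\cdot,\cdot\rangle$ by the Kronecker product of a $5\times3$ and a
$2\times6$ matrix. So \eqref{eq:syl} gives $\dim W_{41}\le17+6-14=9$.
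Therefore there are polynomials $P_1,P_2$ of degree at most $4$, not both
zero, with
\[
P_1(z_i)-\ov{z_i}\,P_2(z_i)=0\qquad(i=1,\ldots,17).
\]
Neither is zero, as otherwise the other would have at least $16$ roots.
Divide both by their greatest common divisor, say of degree $k$. The reduced
equation holds at $17-k$ or more of the points, and $R:=P_1/P_2$ has degree
$d\le4-k$.

Suppose $d\le3$. Multiply the reduced equation by $z^j\bar z^l$, for
$0\le j\le3-d$ and $0\le l\le2$. We obtain $3(4-d)$ independent forms as in
(b). This is impossible, because $\max(k-1,0)\le3-d$. So $d=4$ and $k=0$.
Then $R(z)=\bar z$ has $17$ solutions, whereas the theorem of Khavinson and
Neumann allows at most $15$. This contradiction shows that $h(4)\ne17$.
\end{proof}

\section{Conclusions and future work}\label{sc:con}

For the pure state of a matrix, the Kronecker flattening gives the Hermitian
border rank exactly, and it gives the Hermitian rank up to an error $O(r)$.
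The ranks for $r=1,2,3,4$ are $1,5,10,18$. In order three, sharpness of the
bound is a condition on the slices. We have found it for all pencils and for
$3\times r\times r$ tensors with an invertible slice.

The proof of Theorem~\ref{th:18} uses the rulings of a quadric surface, so it
does not apply to larger $r$.

\begin{problem}
Is $h(r)\ge r^2+2$ for all $r\ge5$? Is $h(r)-r^2$ unbounded?
\end{problem}

Every pure state for which we have proved that the bound is attained comes
from Proposition~\ref{pr:J}. We do not know whether there are others.

\begin{problem}
Suppose $\cU$ has order $m$, has a matrix flattening of rank $r$, and
satisfies $\hbrank\cP(\cU)=r^2$. Must $\cU$ be a degeneration of
$\cJ_{m,r}$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{Bar01}
{\sc V.~Baranovsky},
{\em The variety of pairs of commuting nilpotent matrices is irreducible},
Transform. Groups, 6 (2001), pp.~3--8.

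\bibitem{BCS97}
{\sc P.~B\"urgisser, M.~Clausen, and M.~A.~Shokrollahi},
{\em Algebraic Complexity Theory}, Springer, Berlin, 1997.

\bibitem{Fla24}
{\sc C.~Flavi},
{\em Decompositions of powers of quadrics},
\url{arXiv:2411.03161}, 2024.

\bibitem{Guh03}
{\sc O.~G\"uhne, P.~Hyllus, D.~Bru{\ss}, A.~Ekert, M.~Lewenstein,
C.~Macchiavello, and A.~Sanpera},
{\em Experimental detection of entanglement via witness operators and local
measurements}, J. Modern Opt., 50 (2003), pp.~1079--1102.

\bibitem{KN06}
{\sc D.~Khavinson and G.~Neumann},
{\em On the number of zeros of certain rational harmonic functions},
Proc. Amer. Math. Soc., 134 (2006), pp.~1077--1085.

\bibitem{MPW97}
{\sc S.~Mao, A.~O.~Petters, and H.~J.~Witt},
{\em Properties of point mass lenses on a regular polygon and the problem of
maximum number of images}, \url{arXiv:astro-ph/9708111}, 1997.

\bibitem{Ni19}
{\sc G.~Ni},
{\em Hermitian tensor and quantum mixed state},
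\url{arXiv:1902.02640}, 2019.

\bibitem{NY20}
{\sc J.~Nie and Z.~Yang},
{\em Hermitian tensor decompositions},
SIAM J. Matrix Anal. Appl., 41 (2020), pp.~1115--1144;
\url{arXiv:1912.07175}.

\bibitem{STV98}
{\sc A.~Sanpera, R.~Tarrach, and G.~Vidal},
{\em Local description of quantum inseparability},
Phys. Rev. A, 58 (1998), pp.~826--830.

\bibitem{Str83}
{\sc V.~Strassen},
{\em Rank and optimal computation of generic tensors},
Linear Algebra Appl., 52/53 (1983), pp.~645--685.

\bibitem{Wat84}
{\sc W.~C.~Waterhouse},
{\em The codimension of singular matrix pairs},
Linear Algebra Appl., 57 (1984), pp.~227--245.

\bibitem{Wil98}
{\sc A.~S.~Wilmshurst},
{\em The valence of harmonic polynomials},
Proc. Amer. Math. Soc., 126 (1998), pp.~2077--2081.

\end{thebibliography}
\end{document}
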